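\documentclass[a4paper,12pt]{amsart}

\usepackage{geometry}
\usepackage[inline]{enumitem}
\usepackage{amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Reconstruction of Data from Halfspace Depth]{Polynomial-Time Reconstruction of Data from Halfspace Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The halfspace depth of a point with respect to a dataset in $\R^d$ is the least number of observations in a closed halfspace containing that point. The depth function is known to determine the dataset, but the existing reconstruction procedures work with all its level sets, whose size can be exponential in $d$. We show that every dataset with integer coordinates can be recovered exactly, in time polynomial in the sample size $n$, the dimension and the bit length, from queries that return the depth together with a minimizing halfspace. From the values of the depth alone and one starting point, we recover in polynomial time all observations outside a simplex around the median. For a large, finely recorded sample from any log-concave distribution with $d\geq 2$, this is the whole sample with high probability. In the worst case the values alone are much weaker. For fixed $d\geq 3$ and logarithmic bit length, $n^{d-1}$ of them are necessary and sufficient, up to logarithmic factors, when an interior point of the median set is given.
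\end{abstract}

\maketitle

\section{The Complexity of the Depth Reconstruction Problem}

For $x\in\R^d$ and $u\in\R^d\setminus\{0\}$ let $H_{x,u}=\{y\in\R^d\colon \ip{u}{y}\geq\ip{u}{x}\}$. The \emph{halfspace depth} of $x$ with respect to a finite Borel measure $\mu$, introduced by Tukey \cite{Tukey}, is
\begin{equation}\label{eq:depth}
D(x;\mu)=\inf_{u\neq0}\mu(H_{x,u}).
\end{equation}
The depth serves as a substitute for the quantile function, and one would therefore like to be able to invert the map $\mu\mapsto D(\cdot;\mu)$.

For general measures no inverse exists \cite{Nagy}. Laketa and Nagy \cite{LNpartial} showed that the depth still restricts the support of $\mu$, and that atoms force it to jump. For measures with finitely many atoms, which include all datasets, the inverse does exist. This is due to Struyf and Rousseeuw \cite{SR} for empirical measures; see \cite{Koshevoy,LNatomic} for general weights. The procedures in \cite{SR,LNatomic} take the level sets of the depth as their input and look for the atoms among the vertices of those polytopes.

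These results leave open whether the depth can be inverted efficiently, and there are two reasons for doubt. The level sets are too large to be listed, as already the convex hull of $n$ points may have of the order of $n^{\lfloor d/2\rfloor}$ facets. Also, a tentative solution cannot be checked by recomputing its depth, because evaluating \eqref{eq:depth} is NP-hard when $d$ is part of the input \cite{JP}.

In this paper we treat the depth as a function that can be queried at points of our choice. We prove that
\begin{enumerate*}[label=(\roman*)]
\item if each value comes with a halfspace attaining \eqref{eq:depth}, every dataset is recovered in time polynomial in its size and dimension, and a nearly linear number of queries suffices if time is not restricted;
\item the values alone give a partial reconstruction in polynomial time, which is complete for typical samples from log-concave distributions; and
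\item in the worst case, a complete reconstruction from the values takes about $n^{d-1}$ queries, given an interior point of the median set.
\end{enumerate*}
No assumption of general position is made. To our knowledge, these are the first bounds for the problem that are polynomial in the dimension, and the first lower bounds.

Other query models for hidden geometric objects include the probing of polytopes \cite{DEY} and nearest neighbor queries \cite{PW}. The algorithms given there use a number of queries exponential in $d$.

Section~\ref{sec:prelim} introduces the two kinds of queries and the tools we need. The theorems are stated in Section~\ref{sec:main} and proved in the Appendix. Section~\ref{sec:examples} contains two examples, the second of which yields the lower bound.

\section{Preliminaries: Depth Queries and Central Regions}\label{sec:prelim}

\subsubsection*{Notations.}
We write $\intr$, $\conv$ and $\supp$ for the interior, the convex hull and the support, and $\delta_a$ for the Dirac measure at $a$. The vectors $e_1,\dots,e_d$ form the standard basis of $\R^d$.

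Data recorded to a fixed precision become integers after a change of units. We fix an integer $L\geq1$ and put $M=2^L$ and $\Gamma=\Z^d\cap[-M,M]^d$. Let $\A$ be the set of non-zero measures on $\Gamma$ whose atoms have integer masses at most $M$. For $\mu\in\A$ we denote by $n=\mu(\R^d)$ the sample size, by $m$ the number of atoms, and by $\ell$ the number of positive values of $D(\cdot;\mu)$. Thus $m\leq n$ and $\ell\leq n$.

All algorithms know $d$ and $L$, and time is counted in bit operations. The symbol $\poly$ stands for a quantity bounded by a universal polynomial in $d$ and $L$, which may change from one occurrence to the next. A rational number, vector or linear inequality is \emph{short} if its binary length is $\poly$. A halfspace is short if it is given by a short inequality.

\subsection{Value queries and directional queries}

For $\mu\in\A$ the infimum in \eqref{eq:depth} is attained, and any halfspace that attains it is called \emph{minimizing} at $x$. A \emph{value query} at a rational point $x$ returns $D(x;\mu)$. A \emph{directional query} returns, in addition, a short integer vector $u$ such that $H_{x,u}$ is minimizing. Such a vector exists by Lemma~\ref{lem:regions} below. If there are several, the choice may be adversarial.

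The next example shows that value queries cannot always find all the atoms quickly.

\begin{example}\label{ex:simplex}
Let $\nu$ have unit atoms at the vertices of a simplex, and let $\mu=\nu+\delta_a$ with $a$ in the interior of that simplex. Take $x\neq a$, and let $\lambda$ and $\lambda'$ be the barycentric coordinates of $x$ and $a$. Choose $j$ with the largest ratio $\lambda_j/\lambda'_j$ and $i$ with the smallest. The affine function
\[
\phi(\xi)=\xi_j/\lambda_j'-\xi_i/\lambda'_i
\]
is positive at $x$, zero at $a$, and non-positive at all vertices but the $j$-th. Hence the halfspace $\{\phi\geq\phi(x)\}$ misses $a$ and contains at most one vertex. It follows that $D(x;\mu)=D(x;\nu)$ for all $x\neq a$. With value queries, one can do no better than try the possible positions of $a$ one by one.
\end{example}

\subsection{Central regions and the ellipsoid method}

The \emph{central regions} of $\mu$ are the convex sets $D_k(\mu)=\{x\in\R^d\colon D(x;\mu)\geq k\}$. The smallest non-empty one is the \emph{median set}. We also write $D^\circ(x;\mu)$ for the largest integer $k$ with $x\in\intr(D_k(\mu))$. The following facts are standard; for the count of facets in general position see \cite{LMM}.

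\begin{lemma}\label{lem:regions}
Let $\mu\in\A$ and let $k\geq1$ be an integer.
\begin{enumerate}[label=(\roman*)]
\item The region $D_k(\mu)$ is a polytope given by short inequalities, and its vertices are short. At every $x\in\R^d$ there is a minimizing halfspace with a short integer normal.
\item Let $D_k(\mu)$ have non-empty interior. If $\ip{u}{\cdot}\leq b$ defines a facet of $D_k(\mu)$, then $\mu\{\ip{u}{\cdot}>b\}<k$. For $d\geq2$ there are at most $2\binom{m}{d-1}$ facets.
\end{enumerate}
\end{lemma}

\begin{proof}
By separation, $D_k(\mu)$ is the intersection of the polytopes $\conv(B)$ over all $B\subseteq\supp(\mu)$ with $\mu(\R^d\setminus B)<k$. By Cramer's rule, each $\conv(B)$ is given by short integer inequalities, and the vertices of the intersection are short. If $D(x;\mu)=k-1$, then $x$ violates one such inequality $\ip{u}{\cdot}\leq b$. The halfspace $H_{x,u}$ then misses the corresponding $B$, so it is minimizing.

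In (ii), each facet inequality of $D_k(\mu)$ is a facet inequality of some $\conv(B)$. This gives the bound on the mass. It also shows that each facet hyperplane contains a $(d-2)$-dimensional affine subspace spanned by $d-1$ atoms. Project along that subspace. A point of the plane lies on at most two edge lines of a convex polygon, so the subspace lies in at most two facet hyperplanes.
\end{proof}

A \emph{separation oracle} for a polytope $K$ receives a rational point $y$. It either asserts that $y\in K$, or returns $u\neq0$ with $\ip{u}{x}<\ip{u}{y}$ for all $x\in K$. A \emph{membership oracle} only decides whether $y\in K$. We use the following results of Gr\"otschel, Lov\'asz and Schrijver \cite[Sections~4.3 and 6.3--6.5]{GLS}.

\begin{lemma}\label{lem:GLS}
Let $K\subset\R^d$ be an unknown polytope given by short inequalities. Each of the following tasks can be done deterministically in time $\poly$, however many facets $K$ has.
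\begin{enumerate}[label=(\roman*)]
\item\label{GLS1} Given a separation oracle with short replies, decide whether $K$ is empty. The polytope need not be full-dimensional.
\item\label{GLS2} Given a membership oracle and a short point of $\intr(K)$, find a vertex of $K$ maximizing a given short linear function, or find a facet inequality of $K$ violated by a given short point outside $K$.
\end{enumerate}
\end{lemma}

\section{Main Results}\label{sec:main}

Suppose that a part $\nu\leq\mu$ of the data has been identified, and write $\sigma=\mu-\nu$ for the rest. We record the answer to a directional query as a triple $(x,u,\alpha)$, with \emph{value} $\alpha=D(x;\mu)$. The triple is \emph{live} if $\alpha>\nu(H_{x,u})$. This is easy to test, and it means that $H_{x,u}$ contains an atom of $\sigma$.

An answer that is not live separates $x$ from all the unknown atoms, so the ellipsoid method can use it. A live answer gives no separation, and here we use the jumps of the depth. Laketa and Nagy \cite[Theorem~3]{LNpartial} proved that the depth falls by at least the mass of an atom when we pass that atom on the way outwards. Their proof shifts a minimizing flag halfspace \cite{PLN}, that is, a halfspace in which ties are broken lexicographically. We shift such a halfspace up to or past the last unknown atom it contains, and find another live answer there. Either the depth has fallen, or the size of the shift encodes the coordinates of an atom. The first case can occur fewer than $\ell$ times in a row. The depth of $\nu$ is never computed.

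\begin{theorem}\label{thm:directional}
Let $\mu\in\A$ be unknown.
\begin{enumerate}[label=(\roman*)]
\item\label{dir1} A deterministic algorithm finds all atoms of $\mu$ and their masses from $m\ell\cdot\poly$ directional queries, in time $m^2\ell\cdot\poly\leq n^3\cdot\poly$.
\item\label{dir2} If $m$ is given and time is not restricted, then $m\cdot\poly$ directional queries suffice. Every deterministic algorithm needs $m/\poly$ of them in the worst case.
\end{enumerate}
\end{theorem}

A minimizing halfspace is additional information, and it is natural to ask what the function $D(\cdot;\mu)$ yields by itself. By Example~\ref{ex:simplex}, atoms near the median may escape. Part~\ref{val1} of the next theorem recovers everything outside an enlarged central region. Part~\ref{val2} says that for random data this exceptional set is typically free of observations.

\begin{theorem}\label{thm:values}
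\leavevmode
\begin{enumerate}[label=(\roman*)]
\item\label{val1} Let $\mu\in\A$ be unknown, and let a short point $z$ in the interior of $\conv(\supp(\mu))$ be given. A deterministic algorithm uses $n^2\cdot\poly$ value queries and time $n^3\cdot\poly$, and returns the restriction of $\mu$ to the complement of a simplex $T$. For some integer $k\geq D^\circ(z;\mu)$ and some $d$-dimensional simplex $S$ with centroid $g$,
\begin{equation}\label{eq:T}
S\subseteq D_k(\mu)\subseteq T=g+(2d+3)(S-g),\qquad g\notin\intr(D_{k+1}(\mu)).
\end{equation}
\item\label{val2} Let $d\geq2$, and let $P$ be a log-concave probability measure on $\R^d$ whose covariance matrix has all eigenvalues at least $dn^2$. Let $\mu$ consist of $n$ independent observations from $P$, with coordinates rounded down to integers.\footnote{The condition on the covariance only says that the unit of measurement is fine enough. Any $L$ with $\mu\in\A$ may be used.} With probability at least $1-Cd^7n^{-1/5}$, where $C$ is an absolute constant, the algorithm of part~\ref{val1} returns the whole of $\mu$ from every short starting point $z$ with $D(z;P)\geq1/4$.
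\end{enumerate}
\end{theorem}

The mean of a log-concave distribution has depth at least $1/e$ \cite[Lemma~5.12]{LV}, so a rough estimate of the mean is a valid starting point. The condition $d\geq2$ is needed. On the line, the middle one of an odd number of distinct observations affects the depth only at its own position.

In Example~\ref{ex:simplex} the difficulty lies in finding the median. Our last result shows that the problem remains hard when the median set is full-dimensional and one of its interior points is known.

\begin{theorem}\label{thm:worst}
Let $d\geq3$. Consider the reconstruction of $\mu\in\A$ from value queries, given $n$ and a short point in the interior of the median set of $\mu$.
\begin{enumerate}[label=(\roman*)]
\item\label{worst1} If time is not restricted, then $n^{d-1}\cdot\poly$ queries suffice.
\item\label{worst2} Let $n=dk+1$ with $k\geq2$, and let $L\geq C\log n$ for a suitable absolute constant $C$. Every randomized algorithm that succeeds on each input with probability at least $1/2$ makes, in the worst case, at least
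\[
\frac12\binom{k+d-2}{d-1}-1
\]
queries.
\end{enumerate}
\end{theorem}

For fixed $d$ and $L$ of order $\log n$, the two bounds agree up to a power of $\log n$. For $k=d$ the lower bound is exponential in $d$, although the dataset has only $d^2+1$ points. Theorem~\ref{thm:directional} is thus false for value queries, even with this extra information.

\section{Examples}\label{sec:examples}

We first return to the simplex to see what the directions add. We then construct the datasets behind the lower bound in Theorem~\ref{thm:worst}.

\addtocounter{example}{-1}
\begin{example}[continued]
Suppose that the vertices have been found, so that $\sigma=\delta_a$. At $x\neq a$ we have $D(x;\mu)=D(x;\nu)$, and hence every minimizing halfspace of $\mu$ at $x$ misses $a$. Directional queries therefore form a separation oracle for the polytope $\{a\}$. The ellipsoid method finds $a$ after $\poly$ queries, while the number of its possible positions may be exponential in $L$.
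\end{example}

\begin{example}\label{ex:prism}
Let $d\geq3$ and $k\geq2$. Identify $\R^d$ with the set of pairs $(\lambda,h)$, where $\lambda\in\R^d$, $\sum_j\lambda_j=1$ and $h\in\R$, by means of the coordinates $(\lambda_1,\dots,\lambda_{d-1},h)$. Put $r=10k$ and $h_i=(r-i)^2$, and let
\[
\nu=\sum_{j=1}^d\sum_{i=0}^{k-1}\delta_{(e_j,h_i)}.
\]
The atoms form $d$ vertical columns of $k$ points. Let $I$ be the set of vectors $s$ of $d$ non-negative integers with sum $k-1$, so that $|I|=\binom{k+d-2}{d-1}$. Define
\[
U_s=\Big\{(\lambda,h)\colon h>\sum_j\lambda_jh_{s_j}\Big\},\qquad
\Pi=\{(\lambda,h)\colon 0<\lambda_j<2/5\text{ for all }j\},
\]
and $\bar h=(h_0+h_{k-1})/2$. Note that $\nu(U_s)=k-1$ for $s\in I$. We shall hide one more atom in one of the halfspaces $U_s$.

\smallskip\noindent
\emph{Halfspaces of small mass.} Consecutive heights differ by less than $2r$, and
\[
h_0-h_{k-1}=(k-1)(2r-k+1)>\tfrac85r(k-1).
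\]
For $(\lambda,h)\in\Pi$ and $s\in I$ this gives
\begin{equation}\label{eq:middle}
\begin{aligned}
\textstyle\sum_j\lambda_jh_{s_j}&\geq h_0-\tfrac45r(k-1)>\bar h,\\
\textstyle\sum_j\lambda_jh_{k-1-s_j}&\leq h_{k-1}+\tfrac45r(k-1)=:h^-<\bar h.
\end{aligned}
\end{equation}
We claim that every closed halfspace $H$ with $\nu(H)<k$ satisfies
\begin{equation}\label{eq:light}
H\cap\Pi\subseteq U_s\ \text{ for some }s\in I,\qquad\text{or}\qquad H\cap\Pi\subseteq\{h<h^-\}.
\end{equation}
A vertical halfspace that meets $\Pi$ contains a whole column, so we may assume that $H$ is not vertical. If $H=\{h\geq\sum_j\lambda_jt_j\}$, choose $s\in I$ such that $H$ contains at most $s_j$ points of the $j$-th column for each $j$. Then $t_j>h_{s_j}$, and the first inclusion holds. If $H=\{h\leq\sum_j\lambda_jt_j\}$, the same choice gives $t_j<h_{k-1-s_j}$, and the second inclusion holds.

By \eqref{eq:middle} and \eqref{eq:light}, the point $z=((1/d,\dots,1/d),\bar h)$ lies in $\intr(D_k(\nu))$.

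\smallskip\noindent
\emph{The hidden atom.} For $s\in I$ take $\lambda_j$ proportional to $1/(r-s_j)$. Then $9/(10d)\leq\lambda_j\leq10/(9d)\leq10/27$. For $s'\in I\setminus\{s\}$ the linear terms in the following sum cancel, and
\[
\sum_j\lambda_j\big(h_{s'_j}-h_{s_j}\big)=\sum_j\lambda_j(s_j'-s_j)^2>\frac1d.
\]
Consider the point $(\lambda,\sum_j\lambda_jh_{s_j}+1/(2d))$. Round its coordinates to multiples of $1/q$, where $q=5d^2r^2$, and call the result $a_s$. Rounding keeps the point in $\Pi$, and changes each expression $h-\sum_j\lambda_jh_{s'_j}$, $s'\in I$, by at most $2dr^2/q<1/(2d)$. Hence $a_s$ lies in $U_s$ and in no other $U_{s'}$. By \eqref{eq:middle} and \eqref{eq:light},
\begin{equation}\label{eq:two}
\text{no closed halfspace $H$ with $\nu(H)<k$ contains two of the points $a_s$.}
\end{equation}
Put $\mu_s=\nu+\delta_{a_s}$. After multiplying all coordinates by $q$, these measures belong to $\A$ whenever $L\geq C\log n$, where $n=dk+1$.

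\smallskip\noindent
\emph{The maximum depth of $\mu_s$ is $k$.} Write $a_s=(\lambda',h')$ and take any $x=(\lambda,h)$. If $x=a_s$, then $D(x;\mu_s)\leq\mu_s(U_s)=k$. Otherwise some closed halfspace contains $x$, misses $a_s$ and meets at most one column. For $\lambda\neq\lambda'$ it is the vertical halfspace given by the function $\phi$ from Example~\ref{ex:simplex}. For $\lambda=\lambda'$ it is $\{\psi\geq\psi(x)\}$, where
\[
\psi(\xi,t)=\xi_1-\lambda_1'+\epsilon(h-h')(t-h')
\]
and $\epsilon>0$ is small. Thus $D(\cdot;\mu_s)\leq k$, and $z$ is an interior point of the median set of every $\mu_s$.

\smallskip\noindent
\emph{What one query reveals.} Suppose that $D(x;\mu_s)\neq D(x;\nu)$. Then $D(x;\nu)<k$, and every minimizing halfspace of $\nu$ at $x$ contains $a_s$. From \eqref{eq:two} we conclude that for each $x\in\R^d$,
\begin{equation}\label{eq:one}
D(x;\mu_s)=D(x;\nu)\quad\text{for all but at most one }s\in I.
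\end{equation}
\end{example}

\section{Conclusion}

The depth of a dataset can be inverted without listing its central regions. Minimizing halfspaces make this possible in polynomial time for all data, and the values alone suffice for typical log-concave samples. In particular, a service that answers exact depth queries can disclose the individual observations.

Our results concern finitely many atoms, and do not address which general measures are determined by their depth. Two algorithmic questions also remain. We do not know whether the query bound in Theorem~\ref{thm:directional}\ref{dir2} can be attained in polynomial time. Nor do we know whether the time in Theorem~\ref{thm:directional}\ref{dir1} can be made polynomial in $m$, $d$ and $L$ when the masses are exponentially large.

\appendix

\section{Proof of Theorem~\ref{thm:directional}}

Throughout the Appendix, $\nu\leq\mu$ is a known measure with integer masses, initially zero, and $\sigma=\mu-\nu$. Testing whether an answer is live takes time $m\cdot\poly$.

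The first lemma runs the ellipsoid method until the oracle fails to separate. In combinatorial optimization this device is known as round-or-cut \cite{CFLP}.

\begin{lemma}[Search]\label{lem:search}
Let $G$ be $\R^d$ or a short closed halfspace. With $\poly$ directional queries, all at short points of $G$, we can either obtain a live answer at a point of $G$, or establish that $\sigma(G)=0$.
\end{lemma}

\begin{proof}
Run the algorithm of Lemma~\ref{lem:GLS}\ref{GLS1} for $K=\conv(G\cap\supp(\sigma))$. Suppose it asks about a point $y$. If $y\notin G$, reply with the outer normal of $G$. Otherwise query $y$, and stop if the answer $(y,u,\alpha)$ is live. If it is not live, then $\sigma(H_{y,u})=0$. Thus $u$ separates $y$ from $K$, and we reply with $u$.

If the algorithm finishes without being stopped, all our replies were valid both for $K$ and for the empty polytope. Its output is then correct for both, and so $K=\emptyset$.
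\end{proof}

A search may return a live answer even when $\sigma(G)=0$, so it does not decide whether $G$ contains an unknown atom. The next lemma shows that such an outcome also makes progress.

\begin{lemma}[Descent]\label{lem:descent}
Let $(x,u,\alpha)$ be a live answer. With $\poly$ directional queries, all at short points of depth at most $\alpha$, we can either obtain a live answer of value less than $\alpha$, or find an atom of $\sigma$ together with its $\sigma$-mass.
\end{lemma}

\begin{proof}
Write $H=H_{x,u}$. Put $R=2M+1$ and
\[
c=R^du+(1,R,\dots,R^{d-1}),\qquad G_t=\{y\in\R^d\colon\ip{c}{y}\geq t\}.
\]
For $a\in\Gamma$, the integer $\sum_jR^{j-1}a_j$ has absolute value at most $(R^d-1)/2$, and $a_1,\dots,a_d$ are its digits in the balanced base $R$. Hence $a$ is determined by $\ip{c}{a}$, and can be computed from the residue of that number modulo $R^d$. The same bound shows that
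\begin{equation}\label{eq:same}
G_{t_0}\cap\Gamma=H\cap\Gamma\qquad\text{for }t_0=R^d\lceil\ip{u}{x}\rceil-(R^d-1)/2.
\end{equation}
In particular, all points of $G_{t_0}$ have depth at most $\mu(H)=\alpha$. For $t_1=M\|c\|_1+1$ we have $G_{t_1}\cap\Gamma=\emptyset$. Since $\alpha>0$, the point $x$ lies in $[-M,M]^d$. Thus $c$, $t_0$ and $t_1$ are short, with a bound that does not depend on the length of $x$.

Because $\sigma(G_{t_0})=\sigma(H)>0$, a search in $G_{t_0}$ returns a live answer. We now bisect, starting from $(s,t)=(t_0,t_1)$. We maintain integers $s<t$ such that a live answer has been obtained in $G_s$ and $\sigma(G_t)=0$. A search at the threshold $\lfloor(s+t)/2\rfloor$ lets us move one of the two endpoints there. After $\poly$ searches we have $t=s+1$.

Let $y\in G_s$ be the point with a live answer, and let $Z$ be the hyperplane $\{\ip{c}{\cdot}=s\}$. Since $\sigma(G_{s+1})=0$, we have $\sigma(G_s)=\sigma(Z)$. By \eqref{eq:same},
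\begin{equation}\label{eq:jump}
D(y;\mu)\leq\nu(G_s)+\sigma(G_s)\leq\nu(H)+\sigma(Z)=\alpha-\sigma(H)+\sigma(Z).
\end{equation}
If $D(y;\mu)<\alpha$, we are done. Otherwise \eqref{eq:jump} gives $\sigma(Z)\geq\sigma(H)>0$. The hyperplane $Z$ contains at most one point $a$ of $\Gamma$, and that point lies in $H$. Therefore $a$, which we compute from $s$, is an atom of $\sigma$ of mass exactly $\sigma(H)=\alpha-\nu(H)$.
\end{proof}

For part~\ref{dir1} of the theorem, search in $\R^d$. If $\sigma=0$, return $\nu$. Otherwise apply Lemma~\ref{lem:descent} repeatedly. Live answers have positive values, so after at most $\ell$ descents we find an atom of $\sigma$ and its mass. Add it to $\nu$ and start again. In total we make $m+1$ searches in $\R^d$ and at most $m\ell$ descents.

For part~\ref{dir2} we combine the two lemmas with a halving argument, as in \cite{Littlestone,Hegedus}. Let $V$ be the set of measures in $\A$ with $m$ atoms for which all answers received so far are correct. Initially $\log_2|V|\leq m\cdot\poly$, and always $\mu\in V$. The computation so far is a valid run for each member of $V$. Hence all its conclusions hold for each member, and in particular each member dominates $\nu$.

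We work in phases. Call a triple \emph{popular} if it would be a correct answer for more than half of the measures in $V$ at the start of the phase. Receiving an answer that is not popular removes at least half of $V$.

If no popular triple is live, search in $\R^d$. This either establishes $\mu=\nu$, or returns a live answer, which is not popular.

Otherwise choose a popular live triple $(x,u,\alpha)$ with the least $\alpha$, and search in $G=\{\ip{u}{\cdot}\geq\lceil\ip{u}{x}\rceil\}$. This halfspace is short, and has the same points of $\Gamma$ as $H_{x,u}$. For any measure in $V$ for which the triple is correct, the search must return a live answer of value at most $\alpha$. If it does not, all those measures leave $V$. If it does, apply Lemma~\ref{lem:descent} to the answer received. We obtain a new atom, or a live answer of value less than $\alpha$. The latter is not popular, by the choice of $\alpha$.

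Each phase costs $\poly$ queries, and each phase but the last finds an atom or halves $V$. There are thus at most $m\cdot\poly$ phases.

For the lower bound, place masses $1$ or $2$ at $m$ fixed points. This gives $2^m$ measures, while each reply consists of $\poly$ bits.

\section{Proof of Theorem~\ref{thm:values}}

To \emph{clear} a set $G$ means to enlarge $\nu\leq\mu$ until $\sigma(G)=0$.

\begin{lemma}\label{lem:clear}
Let a short point $z\in\intr(D_k(\mu))$ be known, with $k\geq1$. Any $N$ short open halfspaces disjoint from $D_k(\mu)$, chosen adaptively, can be cleared with $(N+n^2)\cdot\poly$ value queries, in time $n(N+n^2)\cdot\poly$.
\end{lemma}

\begin{proof}
Let $y$ be a short point of depth $j<k$. Value queries form a membership oracle for $D_{j+1}(\mu)$, and $z$ is an interior point of that region. Lemma~\ref{lem:GLS}\ref{GLS2} finds a facet inequality $\ip{u}{\cdot}\leq b$ of $D_{j+1}(\mu)$ violated by $y$. We scale $u$ to a primitive integer vector, so that its length is bounded independently of $y$. By Lemma~\ref{lem:regions}, $\mu(H_{y,u})\leq j$, and $H_{y,u}$ is minimizing. Thus $\poly$ value queries simulate a directional query outside $D_k(\mu)$.

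Write a halfspace to be cleared as $\{\ip{c}{\cdot}>b\}$ with $c$ and $b$ integral. Search in $\{\ip{c}{\cdot}\geq b+1\}$. If the search returns a live answer, descend to an atom, add it to $\nu$, and repeat. All directional queries are made at points of depth less than $k$, so they can be simulated. Altogether we start at most $N+m$ such searches and make at most $m\ell$ descents.
\end{proof}

\subsection*{Part \ref{val1}}
Let $z$ be short. By Lemma~\ref{lem:regions}, there is a computable $\rho=2^{-\poly}$ such that every central region with $z$ in its interior contains the $2d$ points $z\pm\rho e_j$. By convexity, $D^\circ(z;\mu)$ is the least depth of these points, and we can compute it.

Put $k=D^\circ(z;\mu)\geq1$. We inscribe a large simplex in $D_k(\mu)$ by Lenstra's method \cite{Lenstra}, optimizing with Lemma~\ref{lem:GLS}\ref{GLS2}. First find $d+1$ affinely independent vertices of $D_k(\mu)$. This is done by maximizing and minimizing, at each step, a non-zero linear function that is constant on the vertices found so far. Let $S$ be their convex hull and $\lambda_0,\dots,\lambda_d$ its barycentric coordinates. If a vertex $v$ of $D_k(\mu)$ has $|\lambda_j(v)|>2$, replace the $j$-th vertex of $S$ by $v$. This more than doubles the volume of $S$. All the volumes lie between $2^{-\poly}$ and $2^{\poly}$, so after $\poly$ replacements
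\[
D_k(\mu)\subseteq\{\lambda_j\geq-2\text{ for all }j\}=g+(2d+3)(S-g)=T,
\]
where $g$ is the centroid of $S$.

If $D^\circ(g;\mu)>k$, replace $z$ by $g$ and start again. This happens at most $n$ times. The lengths do not accumulate, since $g$ is an average of $d+1$ vertices of a central region. At the end \eqref{eq:T} holds. The complement of $T$ is a union of $d+1$ short open halfspaces disjoint from $D_k(\mu)$, and we clear them by Lemma~\ref{lem:clear}.

\subsection*{Part \ref{val2}}
We show that with the stated probability $\mu(T)=0$ whenever \eqref{eq:T} holds with $k\geq0.24\,n$, and that the algorithm produces such a $k$. These assertions are affine invariant, so we may transform $P$ to have mean zero and identity covariance. Each rounded observation $Y_i$ is then within distance $1/n$ of the unrounded one. Let $\widetilde P$ be the law of $Y_i$.

Below, $C$ denotes varying absolute constants, and $a\lesssim b$ means $a\leq Cb$. Put
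\[
\beta=d\log n,\qquad\varepsilon=\sqrt{\beta/n},\qquad\eta=\sqrt{d\varepsilon}.
\]
We may assume that $n/d^{35}$ exceeds a large absolute constant, since otherwise there is nothing to prove. Then $d^3\varepsilon$ and $\eta$ are as small as we need.

We use three properties of the orthogonal projections of $P$, which are again log-concave; see \cite{Bobkov,KS,LV}.
\begin{enumerate}[label=(P$_{\arabic*}$)]
\item\label{P1} Each one-dimensional projection has density at most $1$.
\item\label{P2} That density is at least $1/C$ between its quantiles of orders $0.1$ and $0.9$.
\item\label{P3} Each two-dimensional projection has density at most $Ce^{-\|x\|/C}$.
\end{enumerate}

A \emph{slab} is a set $\{\ip{u}{\cdot}\in J\}$ with $J$ an interval, possibly unbounded. By \ref{P1}, $|P(B)-\widetilde P(B)|\leq4/n$ for every slab $B$. Slabs form a Vapnik--Chervonenkis class of dimension at most $Cd$. The relative deviation inequalities \cite[Theorem~5.1]{BBL} give an event $E$ of probability at least $1-1/n$ on which, for all slabs $B$,
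\begin{equation}\label{eq:VC}
|\mu(B)/n-P(B)|\lesssim\varepsilon,\qquad \mu(B)\lesssim nP(B)+\beta,\qquad nP(B)\lesssim\mu(B)+\beta.
\end{equation}
In Steps 1--3 we work on $E$. The functions $D(\cdot;\mu)/n$ and $D(\cdot;P)$ then differ by at most $C\varepsilon$, and the latter is continuous by \ref{P1}. Hence $D(z;P)\geq1/4$ implies $D^\circ(z;\mu)\geq0.24\,n$. The point $z$ is thus admissible in part~\ref{val1}, and $k\geq0.24\,n$.

If $D(x;\mu)\geq n/5$, then $D(x;P)\geq1/6$. For such $x$, any unit vector $u$ and any $w>0$, property \ref{P2} and \eqref{eq:VC} give
\begin{equation}\label{eq:slab}
n\min\{w,1\}\lesssim\mu\{y\colon0<\ip{u}{y-x}<w\}+\beta.
\end{equation}

\smallskip\noindent
\textbf{Step 1:} \emph{The level $k$ is close to the maximum depth $k^*$ of $\mu$.}
By \eqref{eq:T}, $g$ is a limit of points of depth at most $k$. Let $u$ be a limit point of the unit normals of their minimizing halfspaces. Then $\mu\{\ip{u}{\cdot-g}>0\}\leq k$. Put $w=\max_{y\in S}\ip{u}{y-g}>0$. Since $S\subseteq D_k(\mu)$, we have $\mu\{\ip{u}{\cdot-g}\geq w\}\geq k$. The slab $\{0<\ip{u}{\cdot-g}<w\}$ therefore has no $\mu$-mass, and \eqref{eq:slab} gives $w\lesssim\beta/n$.

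As $g$ is the centroid of $S$, the function $\ip{u}{\cdot-g}$ is at least $-dw$ on $S$, and at least $-d(2d+3)w$ on $T$. The median set lies in $T$. By \ref{P1} and \eqref{eq:VC},
\[
k^*\leq k+\mu\{-d(2d+3)w\leq\ip{u}{\cdot-g}\leq0\}\leq k+\kappa,
\]
where $\kappa=\lceil Cd^2\beta\rceil$ is not random. Put $K=D_{k^*-\kappa-2}(\mu)$. This region contains $S$, and its points have depth at least $n/5$.

\smallskip\noindent
\textbf{Step 2:} \emph{The region $K$ is very thin in one direction.}
Let $g'$ be the centroid of $K$, let $v$ be the unit normal of a minimizing halfspace of $\mu$ at $g'$, and put $w'=\max_{y\in K}\ip{v}{y-g'}$. Then
\[
\mu\{0\leq\ip{v}{\cdot-g'}<w'\}\leq k^*-(k^*-\kappa-2)=\kappa+2,
\]
so $w'\lesssim d^2\beta/n$ by \eqref{eq:slab}. Every convex body satisfies $-(K-g')\subseteq d(K-g')$. Hence the width of $K$ in the direction $v$ is at most $(d+1)w'\lesssim d^3\beta/n\leq\varepsilon$.

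\smallskip\noindent
\textbf{Step 3:} \emph{The region $K$ has width at most $C\eta$ in a direction orthogonal to $v$.}
Let $p$ maximize $D(\cdot;P)$, and put $\alpha^*=D(p;P)\geq1/4$. Chebyshev's inequality gives $\|p\|\leq2$. Since $\kappa/n\lesssim\varepsilon$, all $x\in K$ satisfy $D(x;P)\geq\alpha^*-C\varepsilon$. By \ref{P2}, for all $x\in K$ and all unit vectors $u$,
\begin{equation}\label{eq:support}
\ip{u}{x-p}\lesssim\varepsilon+P(H_{p,u})-\alpha^*.
\end{equation}

The origin lies in the convex hull of the compact set of unit vectors $u$ with $P(H_{p,u})=\alpha^*$. This is the ray basis property of the median \cite{RR}. Indeed, otherwise some direction has a negative inner product with all these vectors. By \ref{P1} and \ref{P2}, a small move of $p$ in that direction would increase the depth. We can thus write $\sum_i\theta_iu_i=0$, a convex combination of at most $d+1$ such vectors.

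Apply \eqref{eq:support} to each $u_i$ and use $\theta_iu_i=-\sum_{j\neq i}\theta_ju_j$. This gives $\theta_i|\ip{u_i}{x-p}|\lesssim\varepsilon$ on $K$. Write $u_i=b_iv+v_i$ with $v_i\perp v$. By Step~2,
\[
\theta_i|\ip{v_i}{x-x'}|\lesssim\varepsilon\qquad\text{for all }x,x'\in K.
\]
If $\sum_i\theta_i\|v_i\|\geq\eta$, then $\theta_i\|v_i\|\geq\eta/(d+1)$ for some $i$. The width of $K$ in the direction of $v_i$ is then at most $Cd\varepsilon/\eta=C\eta$.

Suppose instead that $\sum_i\theta_i\|v_i\|<\eta$. Then $\sum_i\theta_i|b_i|\geq1/2$ and $\sum_i\theta_ib_i=0$. The indices with $b_i>0$ therefore have total weight at least $1/4$, and so do those with $b_i<0$. Hence there are $i,j$ with $b_i>0>b_j$ and $\|v_i\|,\|v_j\|\leq4\eta$, so that $\|u_i+u_j\|\leq16\eta$. The complement of $H_{p,u_i}\cup H_{p,u_j}$ is empty or a wedge of angle at most $C\eta$. By \ref{P3} and $\|p\|\leq2$, its $P$-mass is at most $C\eta$. Thus $2\alpha^*\geq1-C\eta$, and
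\[
P(H_{p,u})\leq1-\alpha^*\leq\alpha^*+C\eta\qquad\text{for every }u.
\]
Now \eqref{eq:support} shows that $K$ has diameter at most $C\eta$, which completes this step.

\smallskip\noindent
\textbf{Step 4:} \emph{No observation lies in $T$.}
For a convex set $B$ put $B^+=B+(2d+2)(B-B)$. This operation preserves inclusions and multiplies all widths by $4d+5$. By Steps 2 and 3, on $E$ the $1/n$-neighborhood of $K^+$ projects into a rectangle with sides $Cd^4\beta/n$ and $Cd\eta$. Property \ref{P3} gives
\[
\widetilde P(K^+)\leq\gamma:=Cd^5\beta\eta/n\qquad\text{on }E.
\]

The set $K$ depends on all the observations, so we leave one out. Let $\mu_i=\mu-\delta_{Y_i}$, let $k_i^*$ be its maximum depth, and put $K_i=D_{k_i^*-\kappa-1}(\mu_i)$. This set is independent of $Y_i$. The depths of $\mu$ and $\mu_i$ differ by at most one. By Step~1, on $E$ we have $D_k(\mu)\subseteq K_i\subseteq K$, and hence
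\[
T\subseteq S^+\subseteq K_i^+\subseteq K^+.
\]
If $E$ occurs and $Y_i\in T$, then $Y_i\in K_i^+$ and $\widetilde P(K_i^+)\leq\gamma$. Conditioning on the other observations shows that these two conditions hold together with probability at most $\gamma$. They do not involve $z$ or $T$. The total probability of failure is therefore at most
\[
1/n+n\gamma\lesssim d^{27/4}(\log n)^{5/4}n^{-1/4}\lesssim d^7n^{-1/5}.
\]

\section{Proof of Theorem~\ref{thm:worst}}

For part~\ref{worst1}, let $z$ be the given point and $k=D(z;\mu)$, so that $D_k(\mu)$ is the median set. We maintain a polytope $W$ that contains $D_k(\mu)$ and $\supp(\sigma)$. Initially $W=[-M,M]^d$.

Suppose that some $x\in W$ has $D(x;\nu)<k$; deciding this takes no queries. Choose $u$ with $\nu(H_{x,u})<k$. A small perturbation of $u$ preserves this inequality, so we may assume that $\ip{u}{\cdot}$ has a unique maximizer $v$ on $W$. Then
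\[
\nu(H_{v,u})<k\qquad\text{and}\qquad H_{v,u}\cap W=\{v\}.
\]
Query the vertex $v$. If $D(v;\mu)=k$, then $\sigma(\{v\})=\sigma(H_{v,u})\geq1$, and we add $\delta_v$ to $\nu$. If $D(v;\mu)<k$, we find a facet inequality of $D_k(\mu)$ violated by $v$, using Lemma~\ref{lem:GLS}\ref{GLS2}. We clear the open halfspace beyond that facet and add the inequality to $W$. The facet is new, because $v\in W$.

The first case occurs at most $n$ times. By Lemma~\ref{lem:regions}, the second occurs at most $2n^{d-1}$ times. By Lemma~\ref{lem:clear} and $d\geq3$, the total number of queries is at most $n^{d-1}\cdot\poly$. At the end $W\subseteq D_k(\nu)$. An atom $a$ of $\sigma$ would then satisfy $D(a;\mu)\geq D(a;\nu)+1>k$, which is impossible. Hence $\nu=\mu$.

For part~\ref{worst2}, take the measures $\nu$ and $\mu_s$, $s\in I$, and the point $z$ from Example~\ref{ex:prism}. Consider an algorithm that makes at most $t$ queries. Fix its random choices, and answer its first $t$ queries by $D(\cdot;\nu)$. By \eqref{eq:one}, these answers are correct for all but at most $t$ of the measures $\mu_s$. On all the measures for which they are correct, the algorithm gives the same output. It therefore succeeds for at most $t+1$ indices $s$. Averaging over the random choices, its probability of success is at most $(t+1)/|I|$ for some $s$. Thus $t\geq|I|/2-1$, as claimed.

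\end{document}
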